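# Passive reset controllers with linear flows are universal on finite horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reset controllers of a simple form are shown to approximate every continuous, causal, passive input-output map, in $L^2$ over a finite time interval and uniformly over a compact set of inputs. The controllers have a strictly passive linear flow and one quadratic reset condition, and they reset $m$ states to zero, where $m$ is the number of inputs. They start from a designed state whose energy exceeds that available to the map by an arbitrarily small amount. Their order is not bounded in advance. The same data work with hard resets and with soft resets of any sufficiently large gain. Within this class, fewer reset states, a zero initial state, or a bounded gain would not suffice. In feedback with a passive, detectable, locally Lipschitz plant, the soft-reset controllers give global asymptotic stability. On a compact set of plant initial states, and with arbitrarily small initial energy, they can approximate for all time the uniformly convergent responses of a given locally Lipschitz controller if and only if that controller never delivers net energy to the plant along those responses.

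## I. Introduction

A reset controller follows a differential equation until a condition on its signals is met, and then overwrites part of its state. The idea began with the integrator of Clegg [1] and the first-order reset elements of Horowitz and Rosenbaum [2]. A stability theory was later developed in a hybrid systems framework; see [3] and the survey [4]. Resets were shown to overcome overshoot limitations of linear feedback in [5], [6], and Haddad and co-authors used them to remove energy from lossless plants [7], [8]. Teel [9] replaced the jump by a switched damping term, called a soft reset. Le and Teel [10] proved that a passive hard-reset controller with a strongly convex energy function has, under further structural conditions, a passive soft-reset implementation. Later stability results appear in [11], [12]. This literature certifies given designs and exhibits particular advantages of resets. It does not determine which behaviors passive reset controllers can produce.

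Here we answer that question on finite horizons, for compact sets of inputs, when the initial state of the controller is part of the design. For continuous, causal maps, the only restriction is the passivity inequality. Linear flows, a single quadratic reset condition, and one reset state per input are enough. In particular, a passive linear system with one reset state can imitate any continuous, causal, passive one-port. The imitated system may be nonlinear and time-varying, and it needs neither a convex energy function nor a state-space model. This is an existence result, and we give no bounds on the order or the frequencies of the controller.

The result is an approximate, nonlinear counterpart of Darlington's theorem, which builds any positive real rational impedance from a lossless network and one resistor [13]. The closest earlier work that we know is by Sandberg, Delvenne and Doyle [14]. They approximate passive linear systems by lossless linear systems on finite horizons. They also approximate nonlinear systems, but by retaining the given nonlinearities and supplying a large initial energy. The universal approximators of Boyd and Chua [15] need not be passive, and the resistive networks of [16] use sources, amplifiers and many diodes.

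Our proof borrows three ideas: energy tanks [14], [17]; switching near the zero crossings of a resonant circuit, as in power conversion [18]; and evaluating a neural network sequentially with one nonlinear element [19], [20]. In [20] the weights come from externally modulated delay lines. Here they come from a time-invariant kernel, and the same reset must both do the computation and transfer the power.

Section III specifies the controllers and Section IV proves the approximation theorem. Section V shows that three features of the construction cannot be removed. Section VI treats feedback with a passive plant over an infinite horizon, and Section VII gives two illustrations.

## II. Notation

The Euclidean norm is $|\cdot|$, the vector of ones is $\mathbf 1$, and $[v]_+:=\max\{v,0\}$. We identify $\mathbb C$ with $\mathbb R^2$. We set $\mathrm{SGN}(v):=\{v/|v|\}$ for $v\neq0$ and $\mathrm{SGN}(0):=[-1,1]$.

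Given $T>0$, we write $L^2$ for $L^2([0,T];\mathbb R^m)$, with norm $\|\cdot\|_2$. For an input $u$ we put $U(t):=\int_0^t u$. A map between signals is *causal* if, for each $t$, inputs that agree almost everywhere on $[0,t]$ have outputs that do the same. Functions $W$ of bounded variation are right continuous, with left limits $W(t^-)$ and variation measure $|dW|$.

A *cosine polynomial* is a finite sum $\sum_{n\ge0} C_n\cos(n\pi t/T)$ with vector or matrix coefficients. Equivalently, it is a polynomial in $\cos(\pi t/T)$.

## III. Passive reset controllers with linear flows

The controllers have state $x\in\mathbb R^{n_c}$, input $u\in\mathbb R^m$ and output $y=B^\top x$. They are specified by matrices $(A,B,\Pi,M)$. With $\varphi(x):=x^\top Mx$, the hard-reset controller is
$$
\varphi(x)\le0:\ \ \dot x=Ax+Bu,\qquad\quad \varphi(x)\ge0:\ \ x^+=x-\Pi x. \tag{1}
$$
Its soft-reset implementation [10], with constant gain $\gamma>0$, is
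$$
\dot x\in Ax+Bu-\gamma\big(\mathrm{SGN}(\varphi(x))+1\big)\Pi x. \tag{2}
$$

**Assumption 1.** The data have the following properties.

1. (*Strictly passive flow*) $A+A^\top<0$, and $B$ has full column rank.
2. (*Reset to zero*) $\Pi$ is an orthogonal projection.
3. (*Resets end in the flow set*) $\varphi(x-\Pi x)\le0$ for all $x$. ∎

In suitable orthonormal coordinates, a reset sets $\operatorname{rank}\Pi$ states to zero and leaves the others unchanged. These controllers belong to the class studied in [10], with energy function $|x|^2/2$.

Solutions of (2) are absolutely continuous and exist on $[0,T]$ for every $u\in L^2$. A solution of (1) from $x_0$ has $x(0^-):=x_0$, is right continuous, and has finitely many jumps on $[0,T]$. It obeys the flow rule between jumps, and at each jump the jump rule takes $x(t^-)$ to $x(t)$. In both cases,
$$
\tfrac12|x(t)|^2\le\tfrac12|x(s)|^2+\int_s^t u^\top y\qquad(s\le t). \tag{3}
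$$

## IV. Approximation of passive maps

**Assumption 2.** The set $\mathcal U\subset L^2$ and the map $H:\mathcal U\to L^2$ have the following properties.

1. (*Compact input set*) $\mathcal U$ is compact.
2. (*Continuity and causality*) $H$ is continuous and causal. ∎

A controller *$\delta$-realizes $H$ from $x_0$* if, for every $u\in\mathcal U$, it has a solution on $[0,T]$ from $x_0$ and every such solution satisfies $\|y-Hu\|_2\le\delta$.

**Theorem 1.** *Suppose Assumption 2 holds and let $E\ge0$. The following are equivalent.*

*(a) $\int_0^t u^\top Hu\ge-E$ for all $u\in\mathcal U$ and $t\in[0,T]$.*

*(b) For each $\delta>0$ there are data satisfying Assumption 1 with $\operatorname{rank}\Pi=m$, a state $x_0$ with $|x_0|^2/2\le E+\delta$, and $\gamma^*>0$ such that $H$ is $\delta$-realized from $x_0$ by (1), and by (2) for every $\gamma\ge\gamma^*$.*

We prove a slightly more detailed statement, which is needed in Section VI.

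**Proposition 1.** *Suppose Assumption 2 holds, $\mu>0$, $E\ge0$, and*
$$
\int_0^t e^{2\mu s}u^\top Hu\,ds\ge-E\qquad\forall u\in\mathcal U,\ t\in[0,T]. \tag{4}
$$
*Then (b) holds with $A+A^\top=-2\mu I$, and the solutions also satisfy $\sup_t|y(t)|\le\|Hu\|_\infty+\delta$.*

*Proof of Theorem 1.* If (b) holds, then (3) gives $\int_0^tu^\top Hu\ge-E-\delta-\delta\|u\|_2$ for every $\delta>0$, which is (a). If (a) holds, then (4) holds with $E+\delta/2$ in place of $E$ for small $\mu$, because $\mathcal U$ and $H(\mathcal U)$ are bounded. Now apply Proposition 1 with tolerance $\delta/2$. ∎

The rest of the section proves Proposition 1. The accumulated effect of the resets will be a function $W$ with values in $\mathbb R^m$. We first find a function $W^*$ that would produce the desired output while keeping $m$ oscillators charged. We then approximate $W^*$ by a finite sequence of pulses. Finally, we design a reset condition that generates those pulses.

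### A. Reduction to a lossless flow

Extend $Hu$ by zero to negative times. Let $y^*$ be its convolution with a smooth nonnegative kernel of integral one supported in $(0,h)$. The map $u\mapsto y^*$ is causal and continuous into $C^1$, with $y^*(0)=0$ and $\|y^*\|_\infty\le\|Hu\|_\infty$. Since $H(\mathcal U)$ is compact, for small $h$ we have $\|y^*-Hu\|_2\le\delta/2$ on $\mathcal U$, and (4) holds for $y^*$ with $E+\delta/2$ in place of $E$.

Take $A=S-\mu I$ with $S$ skew-symmetric. Positive scaling does not change the sign of $\varphi$. Hence $x$ solves (1) or (2) with matrix $A$ and input $u$ if and only if $e^{\mu t}x$ does so with matrix $S$ and input $e^{\mu t}u$. After multiplying all signals by $e^{\mu t}$ and renaming $\mathcal U$ and $E$, we have
$$
\int_0^t u^\top y^*\ge-E. \tag{5}
$$
It now suffices, for arbitrary $\sigma>0$, to construct a controller with skew-symmetric flow matrix $S$, with $B,\Pi,M$ as in Assumption 1 and $\operatorname{rank}\Pi=m$, such that
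$$
|x_0|^2/2\le E+11m\sigma^2,\qquad |y(t)-y^*(t)|\le\sigma\quad\forall t\in[0,T]. \tag{6}
$$
The proposition follows by taking $\sigma$ small.

### B. Sharing energy among the ports

Let $\Lambda:=2I-\mathbf 1\mathbf 1^\top/m$. Given $\beta,\nu>0$ and a function $W$ of bounded variation with $W(0)=0$, define $p,q\in\mathbb R^m$ and $b\in\mathbb C^m$ by
$$
p=\beta U-W,\qquad db=\mathrm i\nu\Lambda b\,dt-dW,\quad b(0)=\sigma\mathbf 1,\qquad q=p+\operatorname{Re}b. \tag{7}
$$
The output will be $\beta p$. The oscillator $b$ moves energy between the ports, so that the single inequality (5) yields one inequality for each port.

**Lemma 1.** *There are $\beta,\nu,\eta>0$ and a continuous, causal map $u\mapsto W^*\in C([0,T];\mathbb R^m)$, with $W^*(0)=0$, that have the following property. If $u\in\mathcal U$ and $|W-W^*|\le2\eta$ on $[0,\tau]\subset[0,T]$, then for all $t\le\tau$ and $j=1,\dots,m$,*
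$$
|\beta p(t)-y^*(t)|\le\sigma,\qquad |q_j(t)|\le3\sigma,\qquad \int_{(0,t]}q_j(s^-)\,dW_j(s)\ge-\frac Em-\sigma^2. \tag{8}
$$

*Proof.* Choose $\beta$ so that $p^*:=y^*/\beta$ satisfies $|p^*|\le\sigma$ for all inputs. Define
$$
w:=\beta u-\dot p^*,\qquad \lambda_j:=\frac2\sigma\Big(\frac{w^\top p^*}{m}-w_jp_j^*\Big),\qquad W^*(t):=\int_0^t(w+\lambda\cos\nu s)\,ds .
$$
Then $\mathbf 1^\top\lambda=0$, so $\Lambda\lambda=2\lambda$, whereas $\Lambda\mathbf 1=\mathbf 1$. For $W=W^*$,
$$
\begin{aligned}
p-p^*&=-\int_0^t\lambda\cos\nu s\,ds,\\
b-\sigma e^{\mathrm i\nu t}\mathbf 1&=-\int_0^t\big(e^{\mathrm i\nu\Lambda(t-s)}w+e^{2\mathrm i\nu(t-s)}\lambda\cos\nu s\big)\,ds .
\end{aligned}
$$
The signals $w$ and $\lambda$ range over compact subsets of $L^2$ that do not depend on $\nu$. By the Riemann–Lebesgue lemma, both expressions tend to zero as $\nu\to\infty$, uniformly in $u$ and $t$. Thus $q_j-p_j^*-\sigma\cos\nu t\to0$ uniformly. By the same lemma, again uniformly,
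$$
\int_0^tq_j\,dW_j^*\to\int_0^t\Big(p_j^*w_j+\frac\sigma2\lambda_j\Big)=\frac1m\Big(\int_0^tu^\top y^*-\frac12|p^*(t)|^2\Big)\ge-\frac Em-\frac{\sigma^2}2 .
$$
Fix $\nu$ so large that (8) holds for $W=W^*$ with a uniform margin.

For general $W$,
$$
b(t)=\sigma e^{\mathrm i\nu t}\mathbf 1-W(t)-\mathrm i\nu\Lambda\int_0^te^{\mathrm i\nu\Lambda(t-s)}W(s)\,ds .
$$
So $p$, $b$ and $q$ are Lipschitz functions of $W$ in the uniform norm on $[0,\tau]$. The function $\psi:=q+2W$ is absolutely continuous, with $\dot\psi=\beta u+\operatorname{Re}(\mathrm i\nu\Lambda b)$. Integration by parts gives
$$
\int_{(0,t]}q_j(s^-)\,dW_j(s)\ge\psi_j(t)W_j(t)-\int_0^t\dot\psi_jW_j\,ds-W_j(t)^2 .
$$
The two sides differ by the sum of the squared jumps of $W_j$, so equality holds for $W^*$. Replacing $W^*$ by $W$ changes the right side by $O(\eta)$, uniformly in $u$, $t$ and $\tau$. Hence (8) holds when $\eta$ is small. ∎

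### C. A sequence of pulses

**Lemma 2.** *There are $\alpha>0$, times $0<t_1<\dots<t_N<T$ whose differences $t_k-t_l$ $(l<k)$ are pairwise distinct, unit vectors $e_k\in\mathbb R^m$, and real numbers $c_k,c_{kl}$ such that the recursion*
$$
v_k:=\alpha e_k^\top U(t_k)+c_k+\sum_{l<k}c_{kl}s_l,\qquad s_k:=[v_k]_+,\qquad \widehat W(t):=\sum_{t_k\le t}s_ke_k \tag{9}
$$
*gives $|\widehat W-W^*|\le\eta/2$ on $[0,T]$ for all $u\in\mathcal U$.*

*Proof.* Put $\eta':=\eta/12$. The functions $W^*$ form a compact, hence equicontinuous, family. Choose $0=\tau_0<\dots<\tau_J=T$ so that each of them oscillates by at most $\eta'$ on each $[\tau_{i-1},\tau_i]$.

By causality and compactness, $W^*(\tau_i)$ is a continuous function of the restriction of $u$ to $[0,\tau_i]$. The samples $U_j(t)$, $0<t<\tau_i$, separate these restrictions. By the Stone–Weierstrass theorem, $W^*(\tau_i)$ is uniformly approximated by polynomials in finitely many such samples.

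On a compact subset of a Euclidean space, every continuous function is a uniform limit of linear combinations of terms $[v]_+$ with $v$ affine [21]. So there is such a combination $F_i$, depending on finitely many samples taken before $\tau_i$, with $\max_{\mathcal U}|F_i-W^*(\tau_i)|<\eta'$. Put $F_0:=0$. The strict inequalities survive small changes in the sampling times, so we may take all sampling times distinct.

We use three kinds of pulses.

1. Each sample $U_j(t)$ gets a pulse at $t_k=t$, with $e_k$ the $j$th coordinate vector and $s_k=\alpha(U_j(t)+R)$, where $R$ bounds $|U|$. Each sample is then an affine function of a pulse size.
2. Each term $[v]_+$ of $F_i$ gets a pulse, in any direction, with $v_k=\alpha e_k^\top U(t_k)+\sqrt\alpha\,v$. Then $s_k/\sqrt\alpha=[v]_++O(\sqrt\alpha)$.
3. For each $i\ge1$, each of the $2m$ signed coordinate vectors $e_k$ gets a pulse. Its weights on the pulses of the second kind are chosen so that $v_k=e_k^\top(F_i-F_{i-1})+O(\sqrt\alpha)$.

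Place the pulses of the second and third kinds for $F_i$, in that order, in $(\tau_{i-1},\tau_i)$ and after the samples that $F_i$ uses. A small generic perturbation of all the times makes their differences distinct.

The first two kinds contribute $O(\sqrt\alpha)$ to $\widehat W$. On $[\tau_{i-1},\tau_i]$, each component of $\widehat W$ therefore equals that of $F_{i-1}$ or that of $F_i$, up to $O(\sqrt\alpha)$. Hence
$$
|\widehat W-W^*|\le|F_i-F_{i-1}|+|F_{i-1}-W^*|+O(\sqrt\alpha)\le5\eta'+O(\sqrt\alpha).
$$
It remains to take $\alpha$ small. ∎

### D. The controller

The function $X=\cos(\pi t/T)$ is injective on $[0,T]$, and the differences $t_k-t_l$ are distinct. Interpolation therefore gives cosine polynomials $K$ and $f$ with
$$
K(0)=-I,\qquad K(t_k-t_l)=c_{kl}e_ke_l^\top\quad(l<k),\qquad f(t_k)=c_ke_k. \tag{10}
$$
There is also a cosine polynomial $g$ with
$$
g(t_k)=e_k,\qquad |g(t)|<1\quad\text{for all other }t\in[0,T]. \tag{11}
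$$
To obtain it, let $X_k:=\cos(\pi t_k/T)$ and $\chi:=\prod_k\big((X-X_k)/2\big)^2\in[0,1]$. Take a polynomial $g_0$ with $g_0(X_k)=e_k$ and $g_0'(X_k)=0$. Since $\chi$ divides $|g_0|^2-1$, we have $|g_0|^2\le1+C\chi$ on $[-1,1]$ for some positive integer $C$. Then $g:=(1-\chi)^Cg_0$ satisfies $|g|^2\le e^{-C\chi}$, which gives (11).

Let $L$ bound the degrees of $K$, $f$ and $g$. Fix rationally independent $\omega_1,\dots,\omega_m$. The only design parameters still free are a small $\varepsilon>0$ and a large $\Omega>0$.

The state $x$ consists of $p$, $b$, energy tanks $a\in\mathbb C^m$, memory states $\xi_n\in\mathbb C^m$, and clock states $\zeta_n\in\mathbb C$, for $n=0,\dots,L$. The flow is
$$
\dot p=\beta u,\quad \dot b=\mathrm i\nu\Lambda b,\quad \dot a_j=\mathrm i\Omega\omega_ja_j,\quad \dot\xi_n=\frac{\mathrm in\pi}{T}\xi_n,\quad \dot\zeta_n=\frac{\mathrm in\pi}{T}\zeta_n .
$$
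This has the form $\dot x=Sx+Bu$ with $S$ skew-symmetric, $B$ of full column rank, and $y=B^\top x=\beta p$. The initial state is
$$
p=0,\quad b=\sigma\mathbf 1,\quad a_j=(2E/m+20\sigma^2)^{1/2},\quad \xi_n=0,\quad \zeta_n=\varepsilon .
$$
It satisfies the energy bound in (6) for small $\varepsilon$.

The variables to be reset are
$$
r=G^\top x:=p+\operatorname{Re}\Big(a+b+\varepsilon\sum_n\xi_n\Big).
$$
Here $G^\top G=\kappa I$ with $\kappa=3+(L+1)\varepsilon^2$. Thus $\Pi:=GG^\top/\kappa$ is an orthogonal projection of rank $m$. For any choice of $M$, both (1) and (2) take the form
$$
dx=(Sx+Bu)\,dt-G\,dW. \tag{12}
$$
For (1), $W$ is constant between resets and jumps by $r(t^-)/\kappa$ at a reset. For (2), $\dot W\in\gamma(\mathrm{SGN}(\varphi)+1)r/\kappa$.

Along (12) we have $\beta U=p-\operatorname{Re}\xi_0/\varepsilon$ and
$$
\operatorname{Re}\zeta_n=\varepsilon\cos\frac{n\pi t}T,\qquad \operatorname{Re}\xi_n=-\varepsilon\int_{[0,t]}\cos\frac{n\pi(t-s)}T\,dW(s).
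$$
Consequently there is a fixed linear function $\ell$ of $x$ whose value along every solution from $x_0$ is
$$
\ell=\varepsilon g(t)+\varepsilon^2z(t),\qquad z(t):=\alpha U(t)+f(t)+\int_{[0,t]}K(t-s)\,dW(s). \tag{13}
$$
Define the quadratic form
$$
\varphi(x):=2r^\top\ell-|r|^2-(\operatorname{Re}\zeta_0)^2. \tag{14}
$$
Along solutions, $\varphi=|\ell|^2-\varepsilon^2-|r-\ell|^2$. For small $\varepsilon$ we have $\varphi(x_0)<0$, because $|g(0)|<1$. Hence $W(0)=0$, and $p$ and $b$ obey (7).

A reset gives $r=0$, so Assumption 1.3 holds. Along solutions, each hard reset ends at $\varphi=-\varepsilon^2$. Since the state is bounded on $[0,T]$, successive resets are separated by a positive minimum time. Thus hard resets cannot accumulate, and every solution of (1) continues to time $T$.

### E. The resets generate the pulses

**Lemma 3.** *For every sufficiently small $\varepsilon$ there are $\Omega$ and $\gamma^*$ such that, for all $u\in\mathcal U$, every solution from $x_0$ of (1), or of (2) with $\gamma\ge\gamma^*$, satisfies $|W-W^*|\le\eta$ on $[0,T]$.*

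*Proof.* The symbols $O(\cdot)$ and $o(1)$ refer to $\varepsilon\to0$. They are uniform in $u$, $\Omega$, $\gamma$ and the solution. Let $\tau$ be the infimum of the times at which $|W-W^*|>\eta$, with $\tau:=T$ if there are none. We work on $[0,\tau]$.

*Step 1: when resets act.* Integration by parts in (13) gives
$$
z=\alpha U+f-W+\int_0^t\dot K(t-s)W(s)\,ds .
$$
Hence $z(t^-)=O(1)$ on $(0,\tau]$.

Call $t$ *active* if $\varphi(x(t^-))\ge0$. At an active time, with all variables evaluated at $t^-$, (14) gives
$$
2r^\top\ell\ge|r|^2+\varepsilon^2\ge2\varepsilon|r| .
$$
So $0<|r|\le2|\ell|=O(\varepsilon)$, and $\hat r:=r/|r|$ satisfies $\hat r^\top g+\varepsilon\hat r^\top z\ge1$. Since $|g|\le1$,
$$
\hat r^\top z\ge0,\qquad \hat r^\top g\ge1-O(\varepsilon). \tag{15}
$$
The measure $dW$ is carried by the active times, and $dW=\hat r\,|dW|$. The jumps of $W$ are $O(\varepsilon)$. In particular, $|W-W^*|\le2\eta$ on the closed interval $[0,\tau]$, so (8) holds there.

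By (11) and (15), there is $\theta=\theta(\varepsilon)>0$, tending to zero, such that all active times lie in the interiors of the disjoint intervals $I_k:=[t_k-\theta,t_k+\theta]\subset(0,T)$. At the active times in $I_k$ we have $\hat r=e_k+o(1)$, and so $e_k^\top dW\ge|dW|/2$. Since $W$ is bounded,
$$
\int_{[0,\tau]}|dW|=O(1). \tag{16}
$$

*Step 2: the tanks stay charged.* By (12), $d|a_j|^2\ge-2\operatorname{Re}a_j(t^-)\,dW_j$. At active times $r=O(\varepsilon)$, and $\xi_n=O(\varepsilon)$ by (16). Therefore $-\operatorname{Re}a_j=q_j+O(\varepsilon)$ at those times. With (8) and (16), for small $\varepsilon$,
$$
|a_j(t)|^2\ge|a_j(0)|^2-2E/m-2\sigma^2-O(\varepsilon)\ge16\sigma^2. \tag{17}
$$

*Step 3: a pulse cannot remain unfinished.* We show that $\Omega$ and $\gamma^*$ can be chosen, depending only on $\varepsilon$, so that each $I_k\subset[0,\tau]$ contains a time at which $e_k^\top z\le\varepsilon$.

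Suppose that $e_k^\top z>\varepsilon$ throughout such an $I_k$. Take an interval $I'\subset I_k$, depending only on $\varepsilon$ and $k$, on which $e_k^\top g\ge1-\varepsilon^2/2$. There $|\ell|\ge\varepsilon+\varepsilon^3/2$. Hence, on $I'$,
$$
|r-\ell|<\varepsilon^2\quad\Longrightarrow\quad\varphi>0\ \text{ and }\ |r|\ge\varepsilon/2. \tag{18}
$$
Put $\tilde a_j:=e^{-\mathrm i\Omega\omega_jt}a_j$ and $\tilde q:=q+\varepsilon\sum_n\operatorname{Re}\xi_n-\ell$. Then
$$
r_j-\ell_j=\tilde q_j+\operatorname{Re}\big(\tilde a_je^{\mathrm i\Omega\omega_jt}\big).
$$
By (12), (13) and (16), both $\tilde a$ and $\tilde q$ have size and total variation $O(1)$. Divide $I'$ into equal parts, their number depending only on $\varepsilon$. If there are enough parts, then on one of them, $I''$, the oscillations of $\tilde a$ and $\tilde q$ sum to less than $\varepsilon^2/2$.

Fix $t'\in I''$. By (8) and (17), $|\tilde q_j(t')|\le3\sigma+O(\varepsilon)\le|\tilde a_j(t')|$. So there are angles $\vartheta_j$ with
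$$
\tilde q_j(t')+\operatorname{Re}\big(\tilde a_j(t')e^{\mathrm i\vartheta_j}\big)=0 .
$$
For small $\varepsilon$, it follows that $|r-\ell|<\varepsilon^2$ at each $t\in I''$ for which $\Omega\omega t$ is within $\varepsilon^3$ of $\vartheta$ on the torus.

By the Kronecker–Weyl theorem, the fraction of time that a linear flow with rationally independent frequencies spends in a ball of the torus converges to the normalized volume of the ball, uniformly in the starting point. We can therefore fix $\Omega$, depending only on $\varepsilon$, so that the times just described have measure at least some $m_\varepsilon>0$ that also depends only on $\varepsilon$.

For (1), this contradicts (18), since a solution cannot flow where $\varphi>0$. For (2), it gives $\int|dW|\ge\gamma\varepsilon m_\varepsilon/\kappa$. The bound in (16) is independent of $\gamma$, so this is a contradiction for all $\gamma$ above some $\gamma^*$.

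*Step 4: the pulse sizes.* We prove by induction that the increment of $W$ over each $I_k\subset[0,\tau]$ is $s_ke_k+o(1)$. Suppose that $I_k$ meets $[0,\tau]$ and that the assertion holds for $l<k$. For $t\in I_k\cap[0,\tau]$, let $\varsigma(t):=\int_{[t_k-\theta,t]}|dW|$. By Step 1, (9), (10) and (13),
$$
W(t)=\sum_{l<k}s_le_l+\varsigma(t)e_k+o(1),\qquad e_k^\top z(t)=v_k-\varsigma(t)+o(1). \tag{19}
$$
At active times, (15) and (19) give $\varsigma(t^-)\le v_k+o(1)$. The function $\varsigma$ starts at zero, grows only at active times, and has jumps $O(\varepsilon)$. Hence
$$
0\le\varsigma(t)\le[v_k]_++o(1)=s_k+o(1).
$$
If $I_k\subset[0,\tau]$, then Step 3 and (19) give a time in $I_k$ at which $\varsigma\ge v_k-o(1)$. The final value of $\varsigma$ is thus $s_k+o(1)$, which completes the induction.

Outside the intervals $I_k$ we now have $W=\widehat W+o(1)$. Within $I_k\cap[0,\tau]$, $W$ is within $o(1)$ of the segment from $\widehat W(t_k^-)$ to $\widehat W(t_k)$. Both ends of this segment are within $\eta/2$ of $W^*(t_k)$. By equicontinuity of the functions $W^*$,
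$$
|W-W^*|\le\eta/2+o(1)<\eta\quad\text{on }[0,\tau].
$$
Right continuity forces $\tau=T$. ∎

Lemmas 1 and 3 give $|y-y^*|\le\sigma$ on $[0,T]$. This establishes (6) and proves Proposition 1. ∎

## V. What cannot be removed

Consider $m$ uncoupled cubic springs, $(Hu)_j:=U_j^3$. Let $v(t):=\sin(\pi t/T)$, and let $\mathcal U$ consist of the $2m$ inputs $c\,\dot v\,\mathbf e_j$, where $c\in\{1,2\}$ and $\mathbf e_j$ is a coordinate vector. For these inputs,
$$
Hu=c^3v^3\mathbf e_j,\qquad \int_0^tu^\top Hu=c^4v(t)^4/4. \tag{20}
$$
So Theorem 1 applies with $E=0$.

**Theorem 2.** *There are $\delta_0,c_0>0$, depending only on $T$ and $m$, with the following property. Suppose $0<\delta\le\delta_0$, Assumption 1 holds, and (1) or (2) $\delta$-realizes this map from a state with $|x_0|^2/2\le\delta$. Then $x_0\ne0$ and $\operatorname{rank}\Pi\ge m$. In the case of (2), also $\gamma\ge c_0/\delta$.*

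*Proof.* The implied constants below depend only on $T$ and $m$.

*Initial state.* If $x_0=0$, then twice a solution is a solution for the doubled input. By (20), this gives $6\|v^3\|_2\le3\delta$, which fails for small $\delta$.

*Rank.* By (3) and (20), $|x(T)|^2=O(\delta)$. Put
$$
A_1:=A-BB^\top,\qquad R(\omega):=B^\top(\mathrm i\omega I-A_1)^{-1},\qquad \Theta:=RB .
$$
Since $A_1+A_1^\top<-2BB^\top$, we have $\|\Theta(\omega)\|\le1$ and $\int_0^\infty|B^\top e^{A_1t}\bar x|^2dt\le|\bar x|^2/2$ for all $\bar x$. By Plancherel's theorem, $\int|R(\omega)\bar x|^2d\omega\le\pi|\bar x|^2$.

Each solution satisfies $dx=(A_1x+B(u+y))\,dt-\Pi\,dZ$ for some finite vector measure $dZ$. Taking Fourier transforms over $[0,T]$ gives
$$
(I-\Theta)\hat y-\Theta\hat u=-R\Pi\,\widehat{dZ}+R\big(x_0-e^{-\mathrm i\omega T}x(T)\big).
$$
Suppose $\operatorname{rank}\Pi<m$. Then the orthogonal projection $Q(\omega)$ onto the orthogonal complement of the range of $R(\omega)\Pi$ is nonzero. Multiplying by $Q$ and using (20), we obtain
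$$
c^3\,\widehat{v^3}\,Q(I-\Theta)\mathbf e_j-c\,\widehat{\dot v}\,Q\Theta\mathbf e_j=O(\sqrt\delta)\quad\text{in }L^2(\mathbb R).
$$
This holds for $c=1,2$ and every $j$. Hence $\widehat{v^3}Q(I-\Theta)$ and $\widehat{\dot v}Q\Theta$ are each $O(\sqrt\delta)$ in $L^2(\mathbb R)$. Because $\|Q(I-\Theta)\|+\|Q\Theta\|\ge1$, so is $\min\{|\widehat{v^3}|,|\widehat{\dot v}|\}$. But this function does not depend on $\delta$, and it is positive almost everywhere because both transforms are nonzero entire functions. This is a contradiction for small $\delta$.

*Gain.* A solution of (2) satisfies $\dot x=Ax+Bu-k(t)\Pi x$ with $0\le k\le2\gamma$. The energy balance and (20) give $\int_0^Tk|\Pi x|^2=O(\delta)$. By the Cauchy–Schwarz inequality, $\int_0^Tk|\Pi x|=O(\sqrt{\gamma\delta})$.

Let $x_1,x_2$ be solutions for $c=1,2$ and $j=1$. The input cancels from the equation for $x_2-2x_1$, and $\|e^{At}\|\le1$. Therefore
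$$
|x_2(T/2)-2x_1(T/2)|\le|x_0|+O(\sqrt{\gamma\delta}).
$$
On the other hand, (3) on $[0,T/2]$ gives $|x_1(T/2)|^2\le1/2+O(\delta)$, and (3) on $[T/2,T]$ gives $|x_2(T/2)|^2\ge8-O(\delta)$. The left side is thus at least $\sqrt2-O(\delta)$. Hence $\gamma\delta$ is bounded below when $\delta$ is small. ∎

## VI. Feedback with a passive plant

We now connect (2) to a plant with $m$ inputs and outputs:
$$
\dot x_p=f_p(x_p,u_p),\qquad y_p=h_p(x_p),\qquad u=-y_p,\qquad u_p=y. \tag{21}
$$
The hypotheses are those of [10], with continuity strengthened to local Lipschitz continuity.

**Assumption 3.** The plant has the following properties.

1. (*Regularity*) $f_p$ and $h_p$ are locally Lipschitz.
2. (*Passivity*) Some continuously differentiable, positive definite, radially unbounded $V_p$ satisfies $\langle\nabla V_p(x_p),f_p(x_p,u_p)\rangle\le y_p^\top u_p$ everywhere.
3. (*Detectability*) Bounded solutions with $u_p\equiv0$ and $y_p\equiv0$ converge to zero. ∎

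Under Assumptions 1 and 3, the origin of (2), (21) is globally asymptotically stable for every $\gamma>0$. This is a special case of [10, Theorem 2]. Indeed, $V:=V_p+|x|^2/2$ satisfies $\dot V\le x^\top Ax$. A solution with constant $V$ has $x\equiv0$, hence $u_p\equiv0$ and $By_p\equiv0$. By detectability the constant is zero, and the invariance principle [22] applies.

The next theorem identifies the transients that can be combined with this guarantee. They are described by a *reference controller*
$$
\dot x_r=f_r(x_r,u),\qquad y=h_r(x_r,u), \tag{22}
$$
with locally Lipschitz data and a fixed initial state. It need not be passive. In this section, stars denote the signals of the loop (21), (22).

**Theorem 3.** *Suppose Assumption 3 holds and $\mathcal X_0$ is a compact set of plant initial states. Suppose the reference solutions from $\mathcal X_0$ exist for all $t\ge0$ and $x_p^*(t)\to0$ uniformly over $\mathcal X_0$. The following are equivalent.*

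*(a) $\int_0^t(y_p^*)^\top u_p^*\le0$ for all $t\ge0$ and all initial states in $\mathcal X_0$.*

*(b) For each $\delta>0$ there are data satisfying Assumption 1 with $\operatorname{rank}\Pi=m$, a state $x_0$ with $|x_0|^2/2\le\delta$, and $\gamma^*>0$ such that, for $\gamma\ge\gamma^*$, each solution of (2), (21) from $\mathcal X_0\times\{x_0\}$ and the reference solution with the same plant initial state satisfy*
$$
\sup_{t\ge0}|x_p(t)-x_p^*(t)|\le\delta,\qquad \int_0^{1/\delta}|u_p-u_p^*|^2\le\delta .
$$

*Proof.* Under (b), inequality (3) gives $\int_0^ty_p^\top u_p\le\delta$. Letting $\delta\to0$ proves (a).

Assume (a). Choose $\rho\in(0,\delta]$ so that $V_p(x_p)\le3\rho$ implies $|x_p|\le\delta/2$. Choose $T_1\ge1/\delta$ so that $V_p(x_p^*(t))\le\rho$ for $t\ge T_1$.

On $[0,T_1]$ the reference solutions stay in a compact set. Multiply $f_r$ and $h_r$ by a smooth, compactly supported function that equals one along these solutions. Then add an energy tank:
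$$
\dot x_e=u^\top y,\qquad x_e(0)=0,\qquad y=\phi(x_e)h_r(x_r,u).
$$
Here $\phi:\mathbb R\to[0,1]$ is Lipschitz, equals one on $[0,\infty)$, and vanishes on $(-\infty,-\rho/4]$. The modified controller is globally Lipschitz, and $x_e\ge-\rho/4$ for every input. By (a), it produces the same reference solutions on $[0,T_1]$. Let $Hu$ be its output on $[0,T_1]$, continued by zero, and let $\bar y$ bound $|Hu|$.

Put
$$
\bar V:=\max_{\mathcal X_0}V_p+\rho,\qquad \mathcal X:=\{V_p\le\bar V\},\qquad \bar u:=\max_{\mathcal X}|h_p| .
$$
Choose $\mu>0$, and then $T>T_1$, so that
$$
(e^{2\mu T_1}-1)\,\bar u\,\bar y\,T_1\le\rho/4,\qquad e^{-2\mu(T-T_1)}\bar V\le\rho .
$$
While $x_p\in\mathcal X$ and $|u_p|\le\bar y+2$, the plant output is Lipschitz in time with a fixed constant. Let $\mathcal U$ be the set of functions on $[0,T]$ that have this Lipschitz constant and are bounded by $\bar u$. Then Assumption 2 holds, and (4) holds with $E=\rho/2$. Apply Proposition 1 with a tolerance $\delta'\le\min\{1,\rho/2\}$, so that $|x_0|^2/2\le\rho$.

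Along a closed-loop solution $V$ does not increase, so $x_p$ stays in $\mathcal X$. Suppose $|y|$ first reaches $\bar y+2$ at some $t'\le T$. Holding $u$ constant after $t'$ gives an input in $\mathcal U$, and the controller solution can be continued with that input. Proposition 1 then gives $|y(t')|\le\bar y+1$, a contradiction. Hence $u|_{[0,T]}\in\mathcal U$ and $\|u_p-Hu\|_2\le\delta'$.

On $[0,T_1]$, the plant state together with the states $(x_r,x_e)$ driven by $u$ solves the modified reference loop, with the perturbation $u_p-Hu$ added to the plant input. Gronwall's inequality gives
$$
|x_p-x_p^*|+|Hu-u_p^*|=O(\delta')\quad\text{on }[0,T_1].
$$
The constant does not depend on the reset controller. For small $\delta'$, this proves the integral estimate in (b) and the state estimate up to time $T_1$.

On $[T_1,T]$ we have $Hu=0$, so $\int_{T_1}^T|u^\top y|=O(\delta')$. Thus $V_p(x_p)\le\rho+O(\delta')$ on this interval. Since $A+A^\top=-2\mu I$,
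$$
\tfrac12|x(T)|^2\le e^{-2\mu(T-T_1)}\bar V+O(\delta')\le\rho+O(\delta').
$$
For small $\delta'$, monotonicity of $V$ now gives $V_p(x_p(t))\le3\rho$ for all $t\ge T_1$. At these times both $|x_p|$ and $|x_p^*|$ are at most $\delta/2$. ∎

For a lossless plant, condition (a) says only that the energy of the plant never exceeds its initial value.

## VII. Illustrations

### A. Hard-reset controllers without convexity

The output of a nonlinear hard-reset controller can depend discontinuously on its input. Suppose only that it is a causal, Borel measurable function $Hu\in L^2$ on a Borel set of inputs. Suppose also that the controller is passive with some nonnegative energy function, whose initial value is $E$.

Take any Borel probability distribution on these inputs. By Lusin's theorem, $H$ is continuous on a compact set of probability at least $1-\delta$. Theorem 1 then gives a soft-reset controller (2), with initial energy at most $E+\delta$, whose output is within $\delta$ of $Hu$ in $L^2$ with probability at least $1-\delta$. The given controller needs neither a convex energy function nor a quadratic reset condition.

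### B. Fastest passive damping of an oscillator

Consider $\dot q=v$, $\dot v=-q+u_p$, $y_p=v$, and let $\mathcal X_0$ be the unit disk. From $(q,v)=(1,0)$, a passive controller with no initial energy keeps $q^2+v^2\le1$. Hence $q(t)\ge\cos t$ on $[0,\pi/2]$, and no such controller can stop the plant before time $\pi/2$.

This limit is approached by the damper $u_p=-k(t)v$, where $k\ge0$ is Lipschitz, has narrow bumps of large area at times $0$ and $\pi/2$, vanishes between them, and eventually equals one. The first bump removes the velocity, the next quarter period turns position into velocity, and the second bump removes that velocity. With time as its state, this damper has the form (22) and satisfies condition (a) of Theorem 3. So for each $\delta>0$, a soft-reset controller with one reset state and initial energy at most $\delta$ achieves
$$
|x_p(t)|\le\delta\qquad\forall t\ge\pi/2+\delta,\quad x_p(0)\in\mathcal X_0 .
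$$

A linear time-invariant controller with a positive definite quadratic energy function cannot do this for small $\delta$, whatever its order. Start such a passive controller at rest, with the plant at $(1,0)$. The derivative of the closed-loop state is itself a closed-loop solution, with initial energy $1/2$. Thus $|\dot v|\le1$, and
$$
q(t)-\frac t2v(t)=1+\int_0^t\Big(\frac t2-s\Big)\dot v(s)\,ds\ge1-\frac{t^2}4 .
$$
The plant state therefore stays away from zero at each time $t<2$. By linearity, initial controller energy $\delta$ changes it by at most $\sqrt{2\delta}$.

## VIII. Conclusions

On a finite horizon and a compact set of inputs, a suitably initialized linear flow with one quadratic reset condition and one reset state per input can approximate any continuous, causal, passive map. Hard resets and soft resets of large gain have this property with the same data, and the number of reset states is minimal within the class. Under the hypotheses of Theorem 3, an energy inequality characterizes the closed-loop transients that the soft-reset controllers can approximate for all time.

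The construction uses many states and fast oscillators, and its sensitivity to noise has not been quantified. The least order needed for a given accuracy remains open, as does the description of the maps that can be approximated by controllers started exactly at rest.

## References

[1] J. C. Clegg. A nonlinear integrator for servomechanisms. *Trans. AIEE, Part II*, 77, 1958.

[2] I. Horowitz and P. Rosenbaum. Non-linear design for cost of feedback reduction in systems with large parameter uncertainty. *Int. J. Control*, 21, 1975.

[3] D. Nešić, L. Zaccarian, and A. R. Teel. Stability properties of reset systems. *Automatica*, 44, 2008.

[4] C. Prieur, I. Queinnec, S. Tarbouriech, and L. Zaccarian. Analysis and synthesis of reset control systems. *Found. Trends Syst. Control*, 6, 2018.

[5] O. Beker, C. V. Hollot, and Y. Chait. Plant with integrator: an example of reset control overcoming limitations of linear feedback. *IEEE Trans. Autom. Control*, 46, 2001.

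[6] G. Zhao, D. Nešić, Y. Tan, and C. Hua. Overcoming overshoot performance limitations of linear systems with reset control. *Automatica*, 101, 2019.

[7] R. T. Bupp, D. S. Bernstein, V. Chellaboina, and W. M. Haddad. Resetting virtual absorbers for vibration control. *J. Vib. Control*, 6, 2000.

[8] W. M. Haddad, V. Chellaboina, Q. Hui, and S. G. Nersesov. Energy- and entropy-based stabilization for lossless dynamical systems via hybrid controllers. *IEEE Trans. Autom. Control*, 52, 2007.

[9] A. R. Teel. Continuous-time implementation of reset control systems. In *Trends in Nonlinear and Adaptive Control*. Springer, 2022.

[10] J. H. Le and A. R. Teel. Passive soft-reset controllers for nonlinear systems. arXiv:2104.11414, 2021.

[11] R. Bertollo, A. R. Teel, and L. Zaccarian. Soft-reset control with max-of-quadratics Lyapunov certificates. *IEEE Trans. Autom. Control*, 68, 2023.

[12] J. H. Le and A. R. Teel. Input-to-state stability of soft-reset systems with nonlinear data. *Math. Control Signals Syst.*, 35, 2023.

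[13] S. Darlington. Synthesis of reactance 4-poles which produce prescribed insertion loss characteristics. *J. Math. and Phys.*, 18, 1939.

[14] H. Sandberg, J.-C. Delvenne, and J. C. Doyle. On lossless approximations, the fluctuation-dissipation theorem, and limitations of measurements. *IEEE Trans. Autom. Control*, 56, 2011. arXiv:1009.2830.

[15] S. Boyd and L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.*, 32, 1985.

[16] B. Scellier and S. Mishra. A universal approximation theorem for nonlinear resistive networks. arXiv:2312.15063.

[17] V. Duindam and S. Stramigioli. Port-based asymptotic curve tracking for mechanical systems. *Eur. J. Control*, 10, 2004.

[18] D. M. Divan. The resonant DC link converter: a new concept in static power conversion. *IEEE Trans. Ind. Appl.*, 25, 1989.

[19] L. Appeltant et al. Information processing using a single dynamical node as complex system. *Nat. Commun.*, 2, 2011.

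[20] F. Stelzer, A. Röhm, R. Vicente, I. Fischer, and S. Yanchuk. Deep neural networks using a single neuron: folded-in-time architecture using feedback-modulated delay loops. *Nat. Commun.*, 12, 2021. arXiv:2011.10115.

[21] M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.

[22] E. P. Ryan. An integral invariance principle for differential inclusions with applications in adaptive control. *SIAM J. Control Optim.*, 36, 1998.
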